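\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\title{An Elementary Proof of Convergence of the Damped Newton Algorithm for the Periodic $L^2$ Optimal Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple proof of the theorem of Saumier, Agueh and Khouider on the global convergence of a damped Newton algorithm for the periodic Monge-Amp\`ere equation. Earlier proofs rest on Caffarelli's regularity theory. Ours uses only calculus and the textbook theory of linear elliptic equations. The main idea is to compare the Bregman divergence of the potential with the same divergence taken in the reverse order. One application of the second derivative test then yields both the uniform ellipticity of the linearized equation and the H\"older continuity of its coefficients. We recover the full theorem, including convergence in $\cC^{4,\beta}$ and the dependence of the damping parameter on the data. The existence of the solution is obtained along the way.
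\end{abstract}

\section{Introduction}\label{sec_intro}

The $L^2$ optimal transport problem asks for the map which carries a probability density $f$ onto a probability density $g$ with the least mean square displacement. Brenier \cite{B} proved that this map is the gradient of a convex function $\Psi$, and Cordero-Erausquin \cite{CE} treated the case of periodic densities. In that case $\Psi=|x|^2/2+u$ with $u$ periodic, and conservation of mass becomes the Monge-Amp\`ere equation
\begin{equation}\label{ma}
M(u):=g(x+\nabla u)\det(\I+D^2u)=f .
\end{equation}

Loeper and Rapetti \cite{LR} solved (\ref{ma}) for $g=1$ by a damped Newton algorithm. Saumier, Agueh and Khouider \cite{SAK} extended the algorithm and its convergence theorem to non-uniform $g$. The difficulty in such a theorem is to keep the Hessians of the iterates uniformly positive definite and uniformly H\"older continuous. As noted in \cite{KMT}, both papers depend for this on Caffarelli's regularity theory. More precisely, \cite{SAK} combines the theorem of \cite{CE} with three nonlinear estimates: the $\cC^{2,\alpha}$ estimate of Liu, Trudinger and Wang \cite{LTW}, Caffarelli's $\cC^{1,\alpha}$ estimate in the form given by Forzani and Maldonado \cite{FM}, and a second derivative bound of Pogorelov type.

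Our goal is to prove the theorem of \cite{SAK} without any of these results. We do not use the Evans--Krylov theorem or Calabi's estimate either. Their place is taken by Lemma \ref{lem_two}, which is proved by differentiating a function of two points twice at its maximum.

Several ingredients are borrowed. The induction on the Newton steps follows \cite{LR,SAK}. Two-point maximum principles with a reflected direction are classical; see Ishii and Lions \cite{IL} and Andrews and Clutterbuck \cite{AC}. The closest work we know is that of Hung, Liu and Trudinger \cite{HLT}, who obtain interior Hessian bounds for strictly convex solutions of Monge-Amp\`ere equations by multi-point maximum principles. They then deduce H\"older continuity of the Hessian from the theory of uniformly elliptic equations. Our test function is different, and it gives strict convexity, the Hessian bound and H\"older continuity together. Finally, the comparability of the two Bregman divergences is a form of the engulfing property, and its use to derive $\cC^{1,\alpha}$ bounds comes from \cite{FM}; see also \cite{CP}.

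Section \ref{sec_setting} fixes the notation and states the linear theory that we need. Section \ref{sec_algo} recalls the algorithm and proves its convergence. Section \ref{sec_conc} contains a few closing comments.

\section{Problem setting}\label{sec_setting}

Let $d\ge1$ and $\Omega=[0,1]^d$. Periodic means $\mathbb Z^d$-periodic, and means are taken over $\Omega$. For $0<\sigma<1$, we write $\cC^{k,\sigma}$ for the H\"older space of periodic functions, with norm
\[
\|w\|_{k,\sigma}=\sum_{j\le k}\big(\sup|D^jw|+[D^jw]_\sigma\big).
\]
For symmetric matrices, $a:X=\operatorname{Tr}(aX)$. Besides the strong maximum principle \cite[Theorem 3.5]{GT}, the only result on elliptic equations that we quote is the following.

\begin{thm}[Schauder]\label{schauder}
Let $L=a:D^2+b\cdot\nabla$ have periodic coefficients with $a\ge\I/\Lambda$ and $\|a\|_{k,\sigma}+\|b\|_{k,\sigma}\le\Lambda$. There is $C=C(d,k,\sigma,\Lambda)$ such that:
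\begin{enumerate}
\item[(a)] If $w$ is periodic and of class $\cC^2$, and $Lw\in\cC^{k,\sigma}$, then $w\in\cC^{k+2,\sigma}$ and
$\|w\|_{k+2,\sigma}\le C(\|Lw\|_{k,\sigma}+\sup|w|)$.
\item[(b)] If $k\ge1$ and $L=\operatorname{div}(a\nabla\,\cdot\,)$, then for each $h\in\cC^{k,\sigma}$ of mean zero there is a unique $w\in\cC^{k+2,\sigma}$ of mean zero with $Lw=h$, and $\|w\|_{k+2,\sigma}\le C\|h\|_{k,\sigma}$.
\end{enumerate}
\end{thm}

Part (a) is the interior Schauder theory \cite[Sections 6.1 and 6.4]{GT}, applied on a ball containing $\Omega$. Part (b) follows in the usual way. Integration by parts and Poincar\'e's inequality give $\|w\|_{L^2}\le C\|Lw\|_{L^2}$, which removes $\sup|w|$ from (a) by interpolation. The method of continuity along $(1-t)\Delta+tL$ then gives existence.

\section{The Damped Newton algorithm}\label{sec_algo}

\subsection{Derivation of the algorithm}

With a periodic function $v$ we associate
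\[
\Psi=|x|^2/2+v,\qquad T=\nabla\Psi=x+\nabla v,\qquad A=D^2\Psi=\I+D^2v .
\]
The linearization of $M$ at $v$ is
\[
L_v\theta=a_v:D^2\theta+b_v\cdot\nabla\theta,\qquad
a_v=g(T)\operatorname{Adj}A,\qquad b_v=(\det A)\,(\nabla g)(T).
\]
When $v$ is of class $\cC^3$, the rows of $\operatorname{Adj}A$ are divergence free, so $L_v\theta=\operatorname{div}(a_v\nabla\theta)$. In particular $\frac{d}{ds}\int_\Omega M(sv)=\int_\Omega L_{sv}v=0$, and therefore
\begin{equation}\label{mass}
\int_\Omega M(v)\,dx=\int_\Omega g\,dx=1 .
\end{equation}
Given $u_0$ and a damping parameter $\tau\ge1$, the algorithm of \cite{LR,SAK} reads
\begin{equation}\label{algo}
f_n=M(u_n),\qquad L_{u_n}\theta_n=\frac{f-f_n}{\tau},\quad \int_\Omega\theta_n\,dx=0,\qquad u_{n+1}=u_n+\theta_n .
\end{equation}
We write $T_n,A_n,L_n,a_n,b_n$ for the objects associated with $u_n$.

\subsection{Proof of Convergence}

We begin with the a priori estimate. In the next two lemmas, $v$ is a periodic function of class $\cC^3$ such that
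\begin{equation}\label{hyp}
A>0,\qquad \ell:=\log\det A=F-G\circ T,\qquad |\nabla F|,\,|\nabla G|\le K,
\end{equation}
where $F$ and $G$ are of class $\cC^1$. The constants $C$ in these lemmas depend only on $d$ and $K$.

For $x\neq y$ in $\mathbb R^d$, put $z=y-x$ and $p=T(y)-T(x)$. The two Bregman divergences are
\[
P=P(x,y)=\Psi(y)-\Psi(x)-T(x)\cdot z,\qquad Q=P(y,x).
\]
They are positive, and $P+Q=p\cdot z$. Since $\partial_{ii}v>-1$ and $\partial_iv$ vanishes somewhere on every unit segment parallel to the $i$th axis, we have $|\partial_iv|\le1$. Hence $|p-z|\le2\sqrt d$ and $|P-|z|^2/2|\le2\sqrt d\,|z|$. With $R=12\sqrt d$, this gives
\begin{equation}\label{far}
|z|+|p|\le3R\quad\text{if }|z|\le R,\qquad\quad
\tfrac13|z|^2\le P,\,Q\le\tfrac23|z|^2\quad\text{if }|z|\ge R .
\end{equation}

\begin{lem}\label{lem_two}
Let $0\le\gamma\le1/4$, and suppose that $|z|+|p|\le BQ^\gamma$ whenever $0<|z|\le R$. Then $P-Q\le(1+CB)\,Q^{1+\gamma}$ for all $x\ne y$.
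\end{lem}

\begin{proof}
Let $\kappa$ be the supremum of $(P-Q)/Q^{1+\gamma}$. We may assume $\kappa>1$. The quotient is at most $1$ for $|z|\ge R$, by (\ref{far}). It tends to $0$ uniformly as $z\to0$, because $P-Q=O(|z|^3)$ and $Q\ge c|z|^2$, with constants depending on $v$. By periodicity, $\kappa$ is thus attained at a pair $(x,y)$ with $0<|z|<R$.

At this pair the function $P-\phi(Q)$, where $\phi(s)=s+\kappa s^{1+\gamma}$, takes its maximum value $0$. Put $\lambda=\phi'(Q)=1+(1+\gamma)\kappa Q^\gamma>1$. Then
\begin{equation}\label{phi}
P=\phi(Q)\le\lambda Q,\qquad Q\phi''(Q)=\gamma(\lambda-1)\le\tfrac14\lambda\log\lambda .
\end{equation}
We shall show that
\begin{equation}\label{key}
\log\lambda\le2K(|z|+|p|).
\end{equation}
Since $|z|+|p|\le3R$, this gives $\kappa Q^\gamma\le\lambda-1\le C(|z|+|p|)\le CBQ^\gamma$, and the lemma follows.

Let primes on $P$ and $Q$ denote derivatives at $s=0$ along $(x+s\xi,\,y+s\eta)$, and let $\partial_z$ be the derivative along the fixed vector $z$. Direct differentiation gives
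\begin{align*}
P'&=p\cdot\eta-A(x)z\cdot\xi, &
P''&=A(x)\xi\cdot\xi+A(y)\eta\cdot\eta-2A(x)\xi\cdot\eta-\partial_zA(x)\xi\cdot\xi,\\
Q'&=A(y)z\cdot\eta-p\cdot\xi, &
Q''&=A(x)\xi\cdot\xi+A(y)\eta\cdot\eta-2A(y)\xi\cdot\eta+\partial_zA(y)\eta\cdot\eta .
\end{align*}
At the maximum $P'=\lambda Q'$ for all $\xi,\eta$, that is,
\begin{equation}\label{first}
A(x)z=\lambda p,\qquad A(y)z=p/\lambda .
\end{equation}
So $z$ is an eigenvector of $A(x)^{-1}A(y)$ with eigenvalue $\lambda^{-2}$. Choose a basis $\xi_1,\dots,\xi_d$, orthonormal for the quadratic form $A(x)$, such that
\[
A(y)\xi_i=\mu_i^{-2}A(x)\xi_i,\qquad \mu_i>0,\qquad \xi_1\parallel z,\qquad \mu_1=\lambda .
\]
For any signs $\varepsilon_i=\pm1$, the vectors $\eta_i=\varepsilon_i\mu_i\xi_i$ are orthonormal for $A(y)$. By the formula $\partial_z\ell=\operatorname{Tr}(A^{-1}\partial_zA)$, we have
\[
\sum_i\partial_zA(x)\xi_i\cdot\xi_i=\partial_z\ell(x),\qquad
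\sum_i\partial_zA(y)\eta_i\cdot\eta_i=\partial_z\ell(y).
\]
We now sum the second order condition $P''-\lambda Q''\le\phi''(Q)(Q')^2$ over the $d$ directions $(\xi_i,\eta_i)$, and obtain
\begin{equation}\label{second}
2\sum_{i=1}^d\Big[1-\lambda+\varepsilon_i\Big(\frac{\lambda}{\mu_i}-\mu_i\Big)\Big]
\le\partial_z\ell(x)+\lambda\,\partial_z\ell(y)
+\phi''(Q)\sum_{i=1}^d\Big(\frac{\varepsilon_i\mu_i}{\lambda}-1\Big)^2(p\cdot\xi_i)^2 .
\end{equation}

Take $\varepsilon_1=-1$, so that the first bracket on the left vanishes. For $i\ge2$, take the sign which makes the bracket largest. The function
$s\mapsto|\lambda e^{-s}-e^s|=2\sqrt\lambda\,|\sinh(s-\frac12\log\lambda)|$
is convex, so it lies above its tangent $\lambda-1-(1+\lambda)s$ at $s=0$. Hence for $i\ge2$ the $i$th bracket is at least $-(1+\lambda)\log\mu_i$. As $\ell(y)-\ell(x)=-2\sum_{i\ge1}\log\mu_i$, the left side of (\ref{second}) is at least
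\[
(1+\lambda)\big(2\log\lambda+\ell(y)-\ell(x)\big)\ge(1+\lambda)\big(2\log\lambda-K(|z|+|p|)\big).
\]

For the right side, (\ref{hyp}) and (\ref{first}) give
\[
\partial_z\ell(x)+\lambda\,\partial_z\ell(y)\le K(|z|+\lambda|p|)+K(\lambda|z|+|p|)=(1+\lambda)K(|z|+|p|).
\]
Also by (\ref{first}), $p\cdot\xi_i=0$ for $i\ge2$ and $(p\cdot\xi_1)^2=p\cdot z/\lambda$. The last term of (\ref{second}) is therefore $4\phi''(Q)(P+Q)/\lambda$, which is at most $(1+\lambda)\log\lambda$ by (\ref{phi}). Inserting these three bounds in (\ref{second}) and dividing by $1+\lambda$ gives (\ref{key}).
\end{proof}

\begin{lem}\label{lem_apriori}
There is $\gamma=\gamma(d,K)\in(0,1)$ such that $\I/C\le A\le C\,\I$ and $[A]_\gamma\le C$.
\end{lem}

\begin{proof}
Fix $x$ and a unit vector $e$, let $y=x+te$, and put $\rho(t)=P/t^2$. Since $t\,dP/dt=p\cdot z=P+Q$, we have, using (\ref{far}) for the last assertion,
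\begin{equation}\label{ode}
t\,(\log\rho)'=\frac QP-1,\qquad \rho(0^+)=\tfrac12A(x)e\cdot e,\qquad \tfrac13\le\rho(2R)\le\tfrac23 .
\end{equation}

Lemma \ref{lem_two} applies with exponent $0$ and $B=3R$. It gives $P\le NQ$ for some $N=N(d,K)\ge2$, and exchanging $x$ and $y$ gives $Q\le NP$. Integrating (\ref{ode}) from $|z|$ to $2R$, we find
\[
|z|^{1+N}/C\le P\le C|z|^{1+1/N}\qquad(|z|\le2R).
\]
The function $P(x,\cdot)$ is convex and nonnegative, with gradient $p$ at $y$. So for $|z|\le R$,
\[
|p|\,|z|\le P\big(x,\,y+|z|\,p/|p|\big)\le C|z|^{1+1/N},
\]
and hence $|z|+|p|\le C|z|^{1/N}\le CQ^\gamma$, where $\gamma=1/(N(N+1))<1/4$.

We may now apply Lemma \ref{lem_two} with this $\gamma$, to both orders of $x$ and $y$. It gives $|Q/P-1|\le CP^\gamma\le Ct^\gamma$ for $t\le2R$. Thus $|(\log\rho)'|\le Ct^{\gamma-1}$, which is integrable at $0$. By (\ref{ode}), $|\log\rho|\le C$ on $(0,2R]$, which proves the two bounds on $A$. Moreover $|\rho(t)-\rho(0^+)|\le Ct^\gamma$, that is,
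\begin{equation}\label{taylor}
\big|P(x,x+w)-\tfrac12A(x)w\cdot w\big|\le C|w|^{2+\gamma}\qquad(x\in\mathbb R^d,\ |w|\le2R).
\end{equation}

Finally, let $|w|=|y-x|\le R$. The functions $P(x,\cdot)$ and $P(y,\cdot)$ differ by an affine function, so they have the same second difference on the points $x-w,\,x,\,x+w$. By (\ref{taylor}), these second differences are $A(x)w\cdot w$ and $A(y)w\cdot w$, up to errors of at most $C|w|^{2+\gamma}$. Hence $|A(x)-A(y)|\le C|x-y|^\gamma$. For $|x-y|>R$ this holds because $A$ is bounded.
\end{proof}

We can now prove the convergence theorem. Taking $m=\min(\inf f,\inf g)$ and $H=\|f\|_{2,\alpha}+\|g\|_{3,\alpha}$ below gives Theorem 3.1 of \cite{SAK}.

\begin{thm}\label{main}
Let $0<\alpha<1$. Let $f\in\cC^{2,\alpha}$ and $g\in\cC^{3,\alpha}$ be periodic probability densities with $f,g\ge m>0$ and $\|f\|_{1,\alpha}+\|g\|_{3,\alpha}\le H$, and let $u_0$ be constant. There is $\tau_0=\tau_0(d,\alpha,m,H)\ge1$ such that, for every $\tau\ge\tau_0$, the algorithm (\ref{algo}) is well defined and $(u_n)$ converges in $\cC^{4,\beta}$, for all $0<\beta<\alpha$, to a solution $u\in\cC^{4,\alpha}$ of (\ref{ma}) with $\I+D^2u>0$. Up to a constant, $u$ is the only periodic solution of class $\cC^2$.
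\end{thm}

\begin{proof}
We may take $u_0=0$, so that all the iterates have mean zero. We prove the following claims by induction:
\begin{enumerate}
\item $u_n\in\cC^{4,\alpha}$ and $A_n>0$;
\item $f_n\ge m/2$;
\item $\delta_n:=\|f-f_n\|_{1,\alpha}\le\big(1-\frac1{2\tau}\big)^nH$.
\end{enumerate}
They hold for $n=0$ because $f_0=g$. Assume that they hold for some $n$. In the first two steps below, constants depend only on $d,\alpha,m,H$, and in particular not on $n$ or $\tau\ge1$.

\smallskip
\emph{Bounds on $u_n$.} By the three claims, $u_n$ satisfies (\ref{hyp}) with $F=\log f_n$, $G=\log g$ and $K=4H/m$. Lemma \ref{lem_apriori} shows that $L_n$ is uniformly elliptic and that $\|u_n\|_{2,\gamma}\le C$, where we may assume $\gamma\le\alpha$. Differentiating $M(u_n)=f_n$ gives
\[
L_n(\partial_iu_n)=\partial_if_n-(\det A_n)\,(\partial_ig)(T_n).
\]
The coefficients and the right side are bounded in $\cC^{0,\gamma}$, so $\|u_n\|_{3,\gamma}\le C$ by Theorem \ref{schauder}(a). They are then bounded in $\cC^{0,\alpha}$, so $\|u_n\|_{3,\alpha}\le C$. Consequently $a_n$ and $b_n$ are bounded in $\cC^{1,\alpha}$. Since $f-f_n$ has mean zero by (\ref{mass}), Theorem \ref{schauder}(b) provides $\theta_n$. Altogether,
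\begin{equation}\label{bounds}
A_n\ge\I/C_0,\qquad\|u_n\|_{3,\alpha}\le C_0,\qquad\|\theta_n\|_{3,\alpha}\le C_0\,\delta_n/\tau .
\end{equation}
As $a_n$, $b_n$ and $f-f_n$ belong to $\cC^{2,\alpha}$, Theorem \ref{schauder}(a) also shows that $\theta_n\in\cC^{4,\alpha}$.

\smallskip
\emph{The Newton step.} Apply Taylor's formula with integral remainder to the function $(q,X)\mapsto g(x+q)\det(\I+X)$. Its second derivatives are locally of class $\cC^{1,\alpha}$ in $(x,q,X)$. They are evaluated on the first and second derivatives of $u_n+s\theta_n$, $0\le s\le1$, which are bounded in $\cC^{1,\alpha}$ by (\ref{bounds}). Hence
\begin{equation}\label{step}
f_{n+1}=f_n+\frac{f-f_n}{\tau}+r_n,\qquad
\|r_n\|_{1,\alpha}\le C\|\theta_n\|_{3,\alpha}^2\le\frac{C_1\delta_n^2}{\tau^2}.
\end{equation}
Let $\tau\ge\tau_0:=\max\{1,\;2C_0^2H,\;2C_1H,\;2C_1H^2/m\}$. Then (\ref{bounds}) and (\ref{step}) give
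\begin{align*}
A_{n+1}&\ge\Big(\frac1{C_0}-\frac{C_0H}{\tau}\Big)\I>0,\\
f_{n+1}&\ge\Big(1-\frac1\tau\Big)\frac m2+\frac m\tau-\frac{C_1H^2}{\tau^2}\ge\frac m2,\\
\delta_{n+1}&\le\Big(1-\frac1\tau+\frac{C_1H}{\tau^2}\Big)\delta_n\le\Big(1-\frac1{2\tau}\Big)\delta_n .
\end{align*}
This closes the induction. By (\ref{bounds}) and claim 3, $\sum_n\|\theta_n\|_{3,\alpha}<\infty$. So $u_n$ converges in $\cC^{3,\alpha}$ to a function $u$ with $M(u)=f$ and $\I+D^2u\ge\I/C_0$.

\smallskip
\emph{Convergence in $\cC^{4,\beta}$.} Constants may now depend on $\|f\|_{2,\alpha}$ as well. Apply $\partial_{ij}$ to the equation $L_n\theta_n+M(u_n)/\tau=f/\tau$. Writing out the terms which contain fourth derivatives of $u_n$ or $\theta_n$, we get
\[
a_n:D^2\partial_{ij}\Big(\theta_n+\frac{u_n}{\tau}\Big)
=-\,\partial_{ij}a_n:D^2\theta_n-\partial_{ij}b_n\cdot\nabla\theta_n+h_n,
\]
where $\|h_n\|_{0,\alpha}\le C$ by (\ref{bounds}). The expressions $\partial_{ij}a_n$ and $\partial_{ij}b_n$ are affine in $D^4u_n$, and their coefficients are bounded in $\cC^{0,\alpha}$ because $g\in\cC^{3,\alpha}$. Theorem \ref{schauder}(a) therefore gives
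\[
\|\theta_n+u_n/\tau\|_{4,\alpha}\le C+C\|\theta_n\|_{2,\alpha}\|u_n\|_{4,\alpha}.
\]
Since $u_{n+1}=(1-1/\tau)u_n+(\theta_n+u_n/\tau)$, it follows that
\[
\|u_{n+1}\|_{4,\alpha}\le\Big(1-\frac1\tau+C\|\theta_n\|_{2,\alpha}\Big)\|u_n\|_{4,\alpha}+C .
\]
The factor in parentheses is at most $1-\frac1{2\tau}$ for large $n$, so $(u_n)$ is bounded in $\cC^{4,\alpha}$. Hence $u\in\cC^{4,\alpha}$, and by interpolation $u_n\to u$ in $\cC^{4,\beta}$ for every $\beta<\alpha$.

\smallskip
\emph{Uniqueness.} Let $v$ be a periodic solution of class $\cC^2$. The matrix $\I+D^2v$ is positive definite at a minimum point of $v$ and is nowhere singular, so it is positive definite everywhere. The operator $\int_0^1L_{u+s(v-u)}\,ds$ is thus uniformly elliptic, with bounded coefficients and no zeroth order term. It sends $v-u$ to $M(v)-M(u)=0$. By the strong maximum principle, the periodic function $v-u$ is constant.
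\end{proof}

\subsection{Remarks on the Proof}

The choice of test function is explained by the expansion
\[
Q-P=\tfrac16D^3\Psi(x)[z,z,z]+o(|z|^3).
\]
The left side measures the variation of the Hessian, yet it involves only $\Psi$ and $\nabla\Psi$. This is why one differentiation of the equation suffices in Lemma \ref{lem_two}. Moreover, $P$ and $Q$ are unchanged by affine changes of variables, and no bound on the Hessian has to be established beforehand.

The induction is carried out one derivative below the regularity of the data, since the analogue of (\ref{step}) in $\cC^{2,\alpha}$ would call for a fourth derivative of $g$. The last derivative is recovered afterwards, with no further condition on $\tau$. As a result, $\tau_0$ is independent of $\beta$ and of the second derivatives of $f$. The proof also gives the rate
\[
\|u-u_n\|_{3,\alpha}\le2C_0H\Big(1-\frac1{2\tau}\Big)^n,
\]
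and by interpolation the convergence is geometric in each $\cC^{4,\beta}$ with $\beta<\alpha$.

\section{Concluding remarks}\label{sec_conc}

The convergence of the damped Newton algorithm has been reduced to one second derivative test and linear Schauder theory. The solvability of (\ref{ma}) was never assumed, so the argument also constructs the smooth solution. The theory of optimal transport \cite{B,CE} is needed only to interpret $x+\nabla u$ as the optimal map. In the a priori estimate, periodicity served to give (\ref{far}) and to ensure that the maximum is attained. On a domain with boundary, one would also have to handle maximizing pairs which touch the boundary, and we do not address that case here.

\begin{thebibliography}{99}

\bibitem{AC} {\sc B. Andrews and J. Clutterbuck}, {\em Proof of the fundamental gap conjecture}, J. Amer. Math. Soc. 24 (2011), pp. 899--916.

\bibitem{B} {\sc Y. Brenier}, {\em Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), pp. 375--417.

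\bibitem{CP} {\sc A. Calogero and R. Pini}, {\em The engulfing property from a convex analysis viewpoint}, arXiv:2007.08859 (2020).

\bibitem{CE} {\sc D. Cordero-Erausquin}, {\em Sur le transport de mesures p\'eriodiques}, C. R. Acad. Sci. Paris S\'er. I 329 (1999), pp. 199--202.

\bibitem{FM} {\sc L. Forzani and D. Maldonado}, {\em Properties of the solutions to the Monge-Amp\`ere equation}, Nonlinear Anal. 57 (2004), pp. 815--829.

\bibitem{GT} {\sc D. Gilbarg and N. S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{HLT} {\sc J.-Y. Hung, J. Liu and N. S. Trudinger}, {\em A new approach to interior estimates for fully nonlinear elliptic equations}, arXiv:2610.15457 (2026).

\bibitem{IL} {\sc H. Ishii and P.-L. Lions}, {\em Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations 83 (1990), pp. 26--78.

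\bibitem{KMT} {\sc J. Kitagawa, Q. M\'erigot and B. Thibert}, {\em Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019), pp. 2603--2651.

\bibitem{LTW} {\sc J. Liu, N. S. Trudinger and X.-J. Wang}, {\em Interior $\cC^{2,\alpha}$ regularity for potential functions in optimal transportation}, Comm. Partial Differential Equations 35 (2010), pp. 165--184.

\bibitem{LR} {\sc G. Loeper and F. Rapetti}, {\em Numerical solution of the Monge-Amp\`ere equation by a Newton's algorithm}, C. R. Acad. Sci. Paris S\'er. I 340 (2005), pp. 319--324.

\bibitem{SAK} {\sc L.-P. Saumier, M. Agueh and B. Khouider}, {\em An efficient numerical algorithm for the $L^2$ optimal transport problem with applications to image processing}, arXiv:1009.6039 (2010).

\end{thebibliography}

\end{document}
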